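\documentclass[a4paper,twoside,12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Wr}{\operatorname{Wr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{{\bf The Number of Extremal Embeddings for the Coupled Graph Laplacian}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the extremal trace problems for the coupled graph Laplacian of $n$ objects embedded in dimension $m$. Their solutions were recently asserted to be unique. We prove that this holds for almost all data, show that it fails in general, and describe the solution sets for all data. The largest possible number of connected components of the set of maximum points is exactly $n-1$ for $m=1$, has exact order $n^{2}$ for $m=2$, and lies between $\lfloor n^{2}/64\rfloor$ and $n^{4}$ for all $2\leq m\leq n-3$. The upper estimate also gives a version of Anderson's theorem for $c$-numerical ranges with a polynomial threshold, in place of the exponential and factorial thresholds supplied by B\'ezout's theorem.
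\end{abstract}
\begin{small}\textbf{Keywords:}
Manifold alignment; Graph Laplacian; Extremal trace problem; $k$-numerical range; Anderson's theorem; Hyperbolic polynomial.
\end{small}

\section{Introduction}

A multi-omics experiment describes one collection of cells by several kinds of measurements, and each kind defines its own weighted graph on the cells. Alignment methods look for a low-dimensional picture that respects all these graphs at once. Before conclusions are drawn from such a picture, one needs to know whether the data determine it and, if they do not, how many equally good pictures there are.

For a single graph, the Laplacian eigenmap \cite{BN} optimizes a linear function of a projector, and the optimal projectors form one connected family. Kukushkin, Arbatskiy, Balandin and Churov \cite{K25,K26} couple two graphs into a complex Laplacian $L$ and minimize or maximize $|\tr(X^{\ast}LX)|$ on a Stiefel manifold. The main theorem of \cite{K26} (Theorem 2 there) states that both problems are solved by extreme eigenvectors of a Hermitian pencil, and that the minimum point and the maximum point are unique. The distance between these points is proposed as a measure of heterogeneity.

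The uniqueness assertion needs correction, since it fails for three objects. The underlying question is how often a generalized numerical range can touch a circumscribed circle. For the ordinary numerical range of an $N\times N$ matrix, Anderson's theorem says that more than $N$ contacts force the range to be the whole disc; see \cite{Lins} for its history. Circle problems for $k$-numerical and weighted numerical ranges were treated by Cheung and Li \cite{CL} and by Cheung \cite{Ch}. The thresholds in \cite[Section 5]{Ch} come from B\'ezout's theorem. They are proportional to the number of rearrangements of the weights, which is $\binom Nk$ for the $k$-numerical range and can reach $N!$ in general. We know of no earlier polynomial threshold valid for all weights, and of no earlier example with quadratically many isolated contacts.

In this paper we obtain both, and use them to replace the uniqueness assertion by a quantitative theorem. We describe the solutions of both problems for all data and prove uniqueness for almost all data. We then estimate the number of connected families of maximum points. For $n$ objects, its largest value is $n-1$ for embeddings into a line, and jumps to the order $n^{2}$ for embeddings into a plane. In every dimension it is less than $n^{4}$. The examples are heat kernels of actual point sets, and their maxima survive as local maxima under all small perturbations of the data.

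Several ingredients are classical. The description of the solutions uses the support function of a numerical range \cite[Chapter 1]{HJ}, and the bound $\binom{n-1}{m}$ below is Anderson's argument applied to a compound matrix. The polynomial bound starts from the Wronskian inequality of Voorhoeve and van der Poorten \cite{VP}. Inequalities of this kind were applied to sums of powers and radicals in \cite{KPT,BKLNZ}, where each Wronskian factors explicitly. No such factorization is available for eigenvalues, so we average over all ordered bases of branches. Related ideas are the products over monodromy orbits in \cite{GM} and the monodromy-invariant norms of Wronskian minors in the recent polynomial bound for Abelian integrals \cite{DLS}. The quadratic examples rely on the Helton--Vinnikov theorem \cite{HV,LPR}.

\section{Preliminaries}

Let $n\geq3$, $N=n-1$ and $1\leq m\leq N-1$. We write $\mathbf 1=(1,\dots,1)^{T}$, denote the operator norm by $\|\cdot\|$, and put $\mathfrak{Re}\,M=(M+M^{\ast})/2$.

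Following \cite{K26}, take a symmetric matrix $W\in\mathbb C^{n\times n}$ with $\re W_{sj}>0$ and $\im W_{sj}>0$, and numbers $\zeta_{j}\in(0,\pi/2)$. Let $D$ be the diagonal matrix of the column sums of $W$, and put
$$
L=D-W,\qquad T_{\zeta}=\operatorname{diag}\{\re(e^{i\zeta_{j}}D_{jj})\}.
$$
We call the data $(W,\zeta)$ \emph{admissible} if $T_{\zeta}$ is positive definite, as is implicit in \cite{K26}. The $j$-th diagonal entry of $T_\zeta$ is $|D_{jj}|\cos(\arg D_{jj}+\zeta_{j})$. Hence $(W,T_{\zeta})$ are smooth coordinates on the open set of admissible data, and this entry can take any value in $(0,\re D_{jj})$. The functional and the manifold are
$$
\psi(X)=\tr(X^{\ast}LX),\qquad
\mathfrak M^{n}_{m}=\{X\in\mathbb C^{n\times m}:\ \mathbf 1^{T}X=0,\ X^{\ast}T_{\zeta}X=I_{m}\}.
$$

Choose $U\in\mathbb R^{n\times N}$ with $\mathbf 1^{T}U=0$ and $U^{T}T_{\zeta}U=I_{N}$, and write $M=U^{T}LU=A+iB$. The real symmetric matrices $A,B$ are positive definite, because $\re L$ and $\im L$ are Laplacians of connected graphs. Every $X\in\mathfrak M^{n}_{m}$ equals $UY$ with $Y^{\ast}Y=I_{m}$, and
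$$
\psi(X)=\tr(MP),\qquad P=YY^{\ast}.
$$
In particular $\psi\neq0$ and $\arg\psi\in(0,\pi/2)$. The map $X\mapsto P$ is a fibre bundle over the Grassmannian of orthogonal projectors of rank $m$ in $\mathbb C^{N}$. Its fibre is the connected group of unitary $m\times m$ matrices, so local extrema and connected components of solution sets correspond to each other. We therefore regard $\psi$ as a function of $P$. \emph{Uniqueness always means uniqueness of $P$}; the matrix $X$ itself is never unique.

Put
$$
H(\theta)=\mathfrak{Re}(e^{-i\theta}M)=A\cos\theta+B\sin\theta ,
$$
so that $e^{-i\theta}M=H(\theta)+iH'(\theta)$. Let $\lambda_{1}(\theta)\geq\dots\geq\lambda_{N}(\theta)$ be the eigenvalues of $H(\theta)$. Denote by $h_{+}(\theta)$ the sum of the $m$ largest and by $h_{-}(\theta)$ the sum of the $m$ smallest. Ky Fan's principle \cite{Fan} gives
\begin{equation}\label{fan}
h_{-}(\theta)\leq\re\{e^{-i\theta}\psi(P)\}\leq h_{+}(\theta).
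\end{equation}
The set $\mathfrak E_{+}(\theta)$ where the right inequality is an equality consists of the projectors onto spans of orthonormal eigenvectors for $\lambda_{1},\dots,\lambda_{m}$. The only freedom is the choice of a subspace of fixed dimension in the eigenspace of $\lambda_{m}$. Thus $\mathfrak E_{+}(\theta)$ is a complex Grassmannian, and it is a point exactly when $\lambda_{m}(\theta)>\lambda_{m+1}(\theta)$. The set $\mathfrak E_{-}(\theta)$ is defined in the same way by the left inequality.

The sets $\mathfrak E_{-},\mathfrak E_{+}$ play the role of the matrices $E_{1},E_{2}$ of \cite{K26}. The columns of those matrices satisfy $\mathbf 1^{T}T_{\zeta}\mathbf e=0$, which in general differs from $\mathbf 1^{T}\mathbf e=0$. All our results hold with the same proofs if $\mathfrak M^{n}_{m}$ and $U$ are defined by this other condition. In our examples $T_{\zeta}=I$, so the two conventions agree.

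Besides \eqref{fan}, we use the following results.

\smallskip
\noindent\emph{Rellich's theorem} \cite[Chapter II, \S6]{Kato}. The eigenvalues of a Hermitian matrix depending analytically on $t\in\mathbb R$ can be enumerated as real analytic functions on $\mathbb R$.

\smallskip
\noindent\emph{The Wronskian inequality} (\cite{VP}; see \cite[Theorem 21]{KPT}). Let $Z_{J}$ count zeros in an interval $J$ with multiplicity, and let $\Wr$ denote the Wronskian. If $g_{1},\dots,g_{d}$ are linearly independent real analytic functions on $J$ and $g\not\equiv0$ is a real linear combination of them, then
\begin{equation}\label{vp}
Z_{J}(g)\leq d-1+2\sum_{r=1}^{d}Z_{J}\big(\Wr(g_{1},\dots,g_{r})\big).
\end{equation}
It is stated in \cite{KPT} for $g=g_{1}+\dots+g_{k}$. To reduce to that case, let $k$ be the last index with a nonzero coefficient and replace $g_{k}$ by $g-g_{1}-\dots-g_{k-1}$.

\smallskip
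\noindent\emph{The Helton--Vinnikov theorem} \cite{HV,LPR}. Let $F(\lambda,x,z)$ be a real homogeneous polynomial of degree $p$ with $F(1,0,0)=1$, having only real roots in $\lambda$ for all real $x,z$. Then $F=\det(\lambda I-xA_{0}-zB_{0})$ for some real symmetric $p\times p$ matrices $A_{0},B_{0}$.

\smallskip
\noindent\emph{The Poincar\'e--Miranda theorem} \cite{Kul}. If $G:[-1,1]^{K}\to\mathbb R^{K}$ is continuous and $\pm G_{s}(y)>0$ whenever $y_{s}=\pm1$, then $G$ has a zero.

\begin{lemma}\label{L1}
Let $\theta=\arg\psi(P)$. If $P$ is a local minimum point of $|\psi|$, then $P\in\mathfrak E_{-}(\theta)$. If $P$ is a local maximum point, then $P\in\mathfrak E_{+}(\theta)$.
\end{lemma}
\begin{proof}
Write $H=H(\theta)$ and $H'=H'(\theta)$. Take unit vectors $\mathbf e$ in the range and $\mathbf f$ in the kernel of $P$. Put $\mathbf e_{s}=\mathbf e\cos s+\mathbf f\sin s$ and $P_{s}=P-\mathbf e\mathbf e^{\ast}+\mathbf e_{s}\mathbf e_{s}^{\ast}$. Then $e^{-i\theta}\psi(P_{s})=|\psi(P)|+a(s)+ib(s)$, where
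$$
a(s)=\re(\mathbf e^{\ast}H\mathbf f)\sin2s+(\mathbf f^{\ast}H\mathbf f-\mathbf e^{\ast}H\mathbf e)\sin^{2}s
$$
and $b(s)$ is the same expression with $H'$ in place of $H$. Therefore
$$
|\psi(P_{s})|=|\psi(P)|+a(s)+O(b(s)^{2}),\qquad s\to0.
$$
At a local extremum the linear term vanishes. Using both $\mathbf f$ and $i\mathbf f$, we get $\mathbf e^{\ast}H\mathbf f=0$, so $P$ commutes with $H$. Now let $\mathbf e,\mathbf f$ be eigenvectors of $H$, and multiply $\mathbf f$ by a unimodular number so that $\re(\mathbf e^{\ast}H'\mathbf f)=0$. Then $b(s)^{2}=O(s^{4})$. Consequently $\mathbf f^{\ast}H\mathbf f\geq\mathbf e^{\ast}H\mathbf e$ for all such pairs at a local minimum, and the reverse inequalities hold at a local maximum.
\end{proof}

\section{The solution sets of extremal trace problems}

The two problems of \cite{K26} are
$$
\mathrm{PI})\quad|\psi(P)|\to\min,\qquad\qquad\mathrm{PII})\quad|\psi(P)|\to\max .
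$$
Both have solutions by compactness. Neither need have a unique one. Let
$$
n=3,\quad m=1,\quad W_{12}=3+7i,\quad W_{13}=W_{23}=6+4i,\quad W_{jj}=1+i,\quad T_{\zeta}=I.
$$
The vectors $\mathbf u=(1,-1,0)^{T}/\sqrt2$ and $\mathbf w=(1,1,-2)^{T}/\sqrt6$ are eigenvectors of $L$, and
$$
\psi(\alpha\mathbf u+\beta\mathbf w)=|\alpha|^{2}(12+18i)+|\beta|^{2}(18+12i),\qquad|\alpha|^{2}+|\beta|^{2}=1.
$$
So PII is solved by the two orthogonal vectors $\mathbf u$ and $\mathbf w$. The problem PI is solved by all vectors $(\mathbf u+e^{i\varphi}\mathbf w)/\sqrt2$, which give a circle of distinct projectors.

Let $\Theta$ be the set of global maximum points of $h_{+}$, with angles taken modulo $2\pi$.

\begin{lemma}\label{L2}
{\rm(a)} Every local minimum point of $|\psi|$ solves {\rm PI}. The function $h_{-}$ has exactly one global maximum point $\theta_{1}$. The solutions of {\rm PI} are the projectors $P\in\mathfrak E_{-}(\theta_{1})$ with $\arg\psi(P)=\theta_{1}$.

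{\rm(b)} We have $\Theta\subset(0,\pi/2)$ and $|\Theta|\leq\binom Nm$. The connected components of the solution set of {\rm PII} are the sets $\mathfrak E_{+}(\theta)$, $\theta\in\Theta$, and $\arg\psi=\theta$ on each of them.
\end{lemma}
\begin{proof}
(a) For all $P$ and $\theta$,
$$
h_{-}(\theta)\leq\re\{e^{-i\theta}\psi(P)\}\leq|\psi(P)|.
$$
Both inequalities are equalities exactly when $P\in\mathfrak E_{-}(\theta)$ and $\theta=\arg\psi(P)$. By Lemma \ref{L1}, this occurs at every local minimum point. Hence such points are global minima and $\min|\psi|=\max h_{-}$. It follows that equality holds for \emph{every} pair of a minimizer $P$ of $|\psi|$ and a maximizer $\theta$ of $h_{-}$. This gives the uniqueness of $\theta_{1}$ and the description of the solutions.

(b) Maximizing $\re\{e^{-i\theta}\psi(P)\}$ over $P$ and $\theta$ in either order gives $r:=\max|\psi|=\max h_{+}$. It also shows that the solutions are the elements of the sets $\mathfrak E_{+}(\theta)$, $\theta\in\Theta$, and that $\psi=re^{i\theta}$ on such a set. These sets are thus disjoint, compact and connected. Consider
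$$
\prod_{j_{1}<\dots<j_{m}}\big(r-\lambda_{j_{1}}(\theta)-\dots-\lambda_{j_{m}}(\theta)\big)=\det\big(rI-H(\theta)^{[m]}\big),
$$
where the additive compound $H^{[m]}$ depends linearly on $H$. This is a nonnegative trigonometric polynomial of degree at most $\binom Nm$. It is positive at $\theta=\pi$, where $H=-A$ is negative definite. Each point of $\Theta$ is a zero of order at least two, so $|\Theta|\leq\binom Nm$.
\end{proof}

\begin{lemma}\label{L3}
For Lebesgue almost all admissible data, both {\rm PI} and {\rm PII} have a unique solution.
\end{lemma}
\begin{proof}
In the coordinates $(W,T_{\zeta})$ the exceptional set is semialgebraic, hence measurable. Fix $T_{\zeta}$, $U$ and the diagonal of $W$. The range of $U$ is complementary to $\mathbf 1$, so the map from the entries $W_{sj}$, $s<j$, to $M$ is a linear isomorphism onto the complex symmetric $N\times N$ matrices. By Fubini's theorem and Lemma \ref{L2}, it suffices to show that for almost all $M$ the set $\Theta$ is a point and all matrices $A+tB$, $t\in\mathbb R$, have simple spectrum.

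The function $r(M)=\max_{P}|\tr(MP)|$ is convex, hence differentiable almost everywhere. Every $\theta\in\Theta$ satisfies
$$
r(M+zI)\geq r(M)+m\re(e^{-i\theta}z),\qquad z\in\mathbb C.
$$
At a point of differentiability this determines $e^{i\theta}$. Next, the real symmetric matrices $C$ with a multiple eigenvalue form an algebraic set of codimension two \cite{NW}. The pairs $(A,B)=(C-tB,B)$ therefore form a semialgebraic set of codimension at least one.
\end{proof}

It remains to find how large $\Theta$ can be. Denote by $\nu(n,m)$ the maximum of $|\Theta|$ over all admissible data, that is, the largest number of connected components of the solution set of PII.

\subsection{The method of averaged Wronskians}

In this subsection $M=A+iB$ is an arbitrary complex $N\times N$ matrix, with $A,B$ Hermitian. For $c\in\mathbb R^{N}$ put $h_{c}(\theta)=\sum_{j}c_{j}\lambda_{j}(\theta)$. The algebraic degree of $h_{c}$ can be as large as $N!$. However, all its branches lie in a linear space of dimension at most $N$ and are real on the real axis. This allows us to apply \eqref{vp} with a basis chosen by averaging.

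\begin{lemma}\label{L4}
There is a set $\Sigma\subset(-\pi/2,\pi/2)$ of fewer than $(N+1)^{4}$ points with the following property. On each component of $(-\pi/2,\pi/2)\setminus\Sigma$, the function $h_{c}$ is analytic, and $h_{c}'$ either vanishes identically or has no zeros.
\end{lemma}
\begin{proof}
Put $t=\tan\theta$. Let $\sigma_{1},\dots,\sigma_{p}$, $p\leq N$, be the distinct functions among the real analytic eigenvalues of $A+tB$. The product $\prod_{j}(\lambda-\sigma_{j}(t))$ is the square-free part of $\det(\lambda I-A-tB)$, so it is a polynomial in $(\lambda,t)$. For complex $t$ its roots are bounded by $\|A\|+|t|\|B\|$. Thus
$$
\Delta(t)=\prod_{j<k}(\sigma_{j}(t)-\sigma_{k}(t))^{2}
$$
is a nonzero polynomial of degree at most $N(N-1)$. Its real zeros have even order, so their number $q$ is at most $N(N-1)/2$. They divide $\mathbb R$ into $q+1$ intervals, on each of which the order of the $\sigma_{j}$ is fixed. We have
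$$
\frac{d}{d\theta}\{\sigma_{j}(\tan\theta)\cos\theta\}=g_{j}(t)\cos\theta,\qquad g_{j}:=(1+t^{2})\sigma_{j}'-t\sigma_{j}.
$$
Hence on each interval $h_{c}'/\cos\theta$ is a linear combination of the $g_{j}$ with constant real coefficients.

Let $d\leq N$ be the dimension of the span of the $g_{j}$. If $d=0$, the $q$ dividing points suffice, so assume $d\geq1$. Let $\mathcal B$ be the set of ordered $d$-tuples $\beta$ of indices for which $g_{\beta_{1}},\dots,g_{\beta_{d}}$ are linearly independent. For $1\leq r\leq d$ put
$$
w_{\beta,r}=\Wr(g_{\beta_{1}},\dots,g_{\beta_{r}}),\qquad\Omega_{r}=\prod_{\beta\in\mathcal B}w_{\beta,r}.
$$
Every factor is real analytic on $\mathbb R$ and is not identically zero. The $\sigma_{j}$ continue analytically along all paths in $\mathbb C$ that avoid the zeros of $\Delta$. Continuation around a loop permutes the $\sigma_j$, and it permutes the $g_{j}$ in the same way. It preserves linear relations, so it permutes $\mathcal B$. Therefore $\Omega_{r}$ is single-valued and holomorphic off the zeros of $\Delta$. We now estimate its growth.

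Let $z$ be a zero of $\Delta$, and put $\rho_{z}=\sum(e-1)$, where $e$ runs over the cycle lengths of the permutation given by a small loop around $z$. By the Puiseux expansion, two roots in a cycle of length $e$ differ by $O(|t-z|^{1/e})$. The cycle thus contributes at least $e(e-1)/e=e-1$ to the order of $\Delta$ at $z$, and
\begin{equation}\label{ram}
\sum_{z}\rho_{z}\leq N(N-1).
\end{equation}
The vectors $a\in\mathbb C^{p}$ that are constant on each cycle form a subspace of codimension $\rho_{z}$. For such $a$, the function $\sum a_{j}\sigma_{j}$ is single-valued and bounded near $z$. So it is holomorphic at $z$, and so is $\sum a_{j}g_{j}$. Intersect this subspace with the coordinate subspace indexed by $\beta_{1},\dots,\beta_{r}$. We see that after an invertible column operation with constant coefficients, all but at most $\rho_{z}$ columns of the determinant $w_{\beta,r}$ are holomorphic at $z$. Cauchy's estimates give $\sigma_{j}^{(k)}=O(|t-z|^{-k})$, so the entries of the other columns are $O(|t-z|^{-r})$. Consequently
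$$
w_{\beta,r}=O(|t-z|^{-r\rho_{z}}),\qquad t\to z.
$$
At infinity, Cauchy's estimates give $g_{j}^{(k)}=O(|t|^{2-k})$. Since $\sum_{k=0}^{r-1}(2-k)\leq3$, we obtain $w_{\beta,r}=O(|t|^{3})$.

By these estimates and \eqref{ram}, the function $\Omega_{r}(t)\prod_{z}(t-z)^{|\mathcal B|r\rho_{z}}$ is a nonzero polynomial of degree at most $|\mathcal B|(rN(N-1)+3)$. The factors of $\Omega_{r}$ are analytic on $\mathbb R$, so their real zeros add up:
$$
\frac1{|\mathcal B|}\sum_{\beta\in\mathcal B}Z_{\mathbb R}(w_{\beta,r})\leq rN(N-1)+3.
$$
Summing over $r$, we find a single $\beta\in\mathcal B$ with
$$
2\sum_{r=1}^{d}Z_{\mathbb R}(w_{\beta,r})\leq N^{2}(N^{2}-1)+6N.
$$
Apply \eqref{vp}, with this same basis, on each of the $q+1$ intervals where $h_{c}'\not\equiv0$. Let $\Sigma$ consist of the zeros of $h_{c}'$ on those intervals and of the $q$ dividing points. Then
$$
|\Sigma|\leq q+(q+1)(N-1)+N^{2}(N^{2}-1)+6N\leq N^{4}+N^{3}/2+7N<(N+1)^{4}.
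$$
\end{proof}

\begin{lemma}\label{L5}
Let $c_{1}\geq\dots\geq c_{N}$. If $h_{c}$ equals a constant $r$ on an open interval, then $h_{c}\geq r$ on $\mathbb R$.
\end{lemma}
\begin{proof}
Enumerate the eigenvalues of $H(\theta)$ as real analytic functions $\tilde\lambda_{j}$, in such a way that $\tilde\lambda_{j}=\lambda_{j}$ on a smaller interval. Then $\sum c_{j}\tilde\lambda_{j}=r$ on all of $\mathbb R$. The rearrangement inequality gives $h_{c}\geq\sum c_{j}\tilde\lambda_{j}$.
\end{proof}

The $c$-numerical range $F_{c}(M)$ is the set of sums $\sum c_{j}\mathbf x_{j}^{\ast}M\mathbf x_{j}$ over all orthonormal bases of $\mathbb C^{N}$. It is convex \cite{West}, and for decreasing $c$ its support function is $h_{c}$; see \cite[Section 2]{Ch}. The two lemmas give a polynomial version of Anderson's theorem.

\begin{theorem}\label{T1}
Let $M\in\mathbb C^{N\times N}$ and $c\in\mathbb R^{N}$. If $F_{c}(M)$ lies in the closed unit disc and contains more than $2(N+1)^{4}$ points of the unit circle, then it is the closed unit disc.
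\end{theorem}
\begin{proof}
We may arrange $c$ in decreasing order. Then $h_{c}\leq1$, with equality at more than $2(N+1)^{4}$ angles. Apply Lemma \ref{L4} to $M$ and to $-M$. Together with $\pm\pi/2$, this gives at most $2(N+1)^{4}$ exceptional angles. At some other angle $h_{c}=1$ and $h_{c}'=0$, so $h_{c}=1$ on an interval. By Lemma \ref{L5}, $h_{c}\equiv1$.
\end{proof}

\subsection{The method of hyperbolic perturbations}

We turn to lower bounds. Call a triple $(N,m,K)$ with $1\leq m<N$ \emph{attainable} if there are complex symmetric $N\times N$ matrices $S$ of arbitrarily small norm for which the set
\begin{equation}\label{set}
\{1+\tr(SP):\ P\text{ is an orthogonal projector of rank }m\}
\end{equation}
has at least $K$ points of largest modulus. The smallness of $S$ will guarantee that the graph weights are positive.

The construction starts from two roots that oscillate with frequency $k$ and have a constant sum. A weak interaction with $\ell$ constant roots changes this sum by a trigonometric fraction. The numerator of the fraction has degree $k\ell$ and can be prescribed freely.

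\begin{lemma}\label{L6}
For all integers $k\geq2$ and $\ell\geq1$, the triple $(2k+2\ell,\,2,\,k\ell)$ is attainable.
\end{lemma}
\begin{proof}
Put $d=k+\ell$, $K=k\ell$ and $Q=[-1,1]^{K}$.

\smallskip
\emph{Step 1: a family with adjustable maxima.} The function $-1-\cos K(\varphi-\pi)$ is nonpositive. It has exactly $K$ zeros $\varphi_{1},\dots,\varphi_{K}$ in $[-\pi,\pi]$, all interior. Take real trigonometric polynomials $\chi_{s}$ of degree at most $K$ with $\chi_{s}(\varphi_{j})=\delta_{sj}$. Choose disjoint closed intervals $J_{s}\subset(-\pi,\pi)$, centred at $\varphi_{s}$, on which $\chi_{s}>\sum_{j\neq s}|\chi_{j}|$.

Let $J\subset[-\pi,\pi]$ be a closed interval containing all the $J_{s}$. Call a continuous function $\Phi(y,\varphi)$ on $Q\times J$ \emph{adjustable on $J$} if
\begin{align}
&\Phi(y,\varphi)<0\quad\text{whenever }\varphi\notin\textstyle\bigcup_{s}\operatorname{int}J_{s},\label{a1}\\
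&{\pm}\max_{\varphi\in J_{s}}\Phi(y,\varphi)>0\quad\text{whenever }y_{s}=\pm1.\label{a2}
\end{align}
By compactness, this property survives small uniform perturbations. It also survives multiplication by a positive continuous function. The Poincar\'e--Miranda theorem, applied to the maxima in \eqref{a2}, gives the following fact.
\begin{quote}
$(\ast)$ If $\Phi$ is adjustable on $J$, then for some $y\in Q$ the function $\Phi(y,\cdot)$ is nonpositive on $J$ and has a zero in every $J_{s}$.
\end{quote}
For a sufficiently small fixed $\delta>0$, the trigonometric polynomial
$$
\tau(y,\varphi)=-1-\cos K(\varphi-\pi)+\delta\sum_{s=1}^{K}y_{s}\chi_{s}(\varphi)
$$
is adjustable on $[-\pi,\pi]$.

Put $a_{j}=j+1$ and $b_{j}=a_{j}^{2}-2\geq2$ for $j=1,\dots,\ell$. There are real trigonometric polynomials $\tau_{j}(y,\varphi)$ of degree at most $k$, affine in $y$, such that
\begin{equation}\label{pf}
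\frac{\tau(y,\varphi)}{\prod_{j=1}^{\ell}(b_{j}-\cos k\varphi)}=\sum_{j=1}^{\ell}\frac{\tau_{j}(y,\varphi)}{b_{j}-\cos k\varphi}.
\end{equation}
Indeed, the polynomials $\prod_{s\neq j}(b_{s}-u)$ span all polynomials in $u$ of degree less than $\ell$. For $0\leq j<\ell$ and $1\leq r\leq k$, the function $e^{\pm ir\varphi}\cos^{j}k\varphi$ contains the frequency $\pm(jk+r)$, and its other frequencies are smaller in modulus. Together with $1$, these functions therefore span the trigonometric polynomials of degree at most $k\ell$. So the numerator of the right side of \eqref{pf} is a surjective linear function of $(\tau_{1},\dots,\tau_{\ell})$, and we take a real linear right inverse.

\smallskip
\emph{Step 2: the sum of two roots.} Let $p(v)=\prod_{j=1}^{\ell}(v+a_{j})$ and
$$
F_{\eta}(v)=(v^{2}-2-\cos k\varphi)\,p(v)+\eta\sum_{j=1}^{\ell}\tau_{j}(y,\varphi)\frac{p(v)}{v+a_{j}}.
$$
The roots of $F_{0}$ are simple. The two largest are $\pm\sqrt{2+\cos k\varphi}$, and the others are $-a_{j}\leq-2$. For small $\eta$ all roots remain real and simple. By the implicit function theorem, the root near $-a_{j}$ equals
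$$
-a_{j}-\frac{\eta\,\tau_{j}(y,\varphi)}{b_{j}-\cos k\varphi}+O(\eta^{2}),
$$
uniformly in $(y,\varphi)$. The sum of all roots is $-\sum a_{j}$ for every $\eta$. Hence the sum of the two largest roots is $\eta$ times the function \eqref{pf}, plus $O(\eta^{2})$. Fix $\eta>0$ so small that this sum is adjustable on $[-\pi,\pi]$.

\smallskip
\emph{Step 3: raising the degree to $d$.} For $\kappa>0$ consider the polynomial of degree $d$
$$
F_{\eta,\kappa}(v)=F_{\eta}(v)+v^{2}p(v)\Big(\prod_{j=1}^{k-2}(1+\kappa jv)-1\Big).
$$
As $\kappa\to0$, we have coefficientwise and uniformly in $(y,\varphi)$
$$
F_{\eta,\kappa}(v)\to F_{\eta}(v),\qquad
\kappa^{\ell+2}F_{\eta,\kappa}(u/\kappa)\to u^{\ell+2}\prod_{j=1}^{k-2}(1+ju).
$$
Simple real roots of real polynomials persist. So for small $\kappa$ there are $\ell+2$ real roots uniformly close to those of $F_{\eta}$, and $k-2$ further real roots asymptotic to $-1/(j\kappa)$. Fix $\kappa$ so small that all $d$ roots are real and the sum of the two largest is still adjustable. Multiplying the roots by a small positive constant, we obtain continuous functions
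$$
\tfrac12\geq v_{1}(y,\varphi)\geq\dots\geq v_{d}(y,\varphi)\geq-\tfrac12,
$$
$2\pi$-periodic in $\varphi$, with $v_{1}+v_{2}$ adjustable on $[-\pi,\pi]$.

The coefficient of $v^{d-j}$ in $\prod_{s}(v-v_{s})$ is a trigonometric polynomial of degree at most $j$. Indeed, it depends on $\varphi$ only when $d-j\leq\ell$, that is, when $j\geq k$, and its degree is then at most $k$.

\smallskip
\emph{Step 4: a symmetric pencil.} Write $x=\rho\cos(\varphi/2)$ and $z=\rho\sin(\varphi/2)$. For $0\leq r\leq j$,
$$
\rho^{2j}e^{\pm ir\varphi}=(x\pm iz)^{2r}(x^{2}+z^{2})^{j-r}.
$$
Hence the coefficient of $u^{d-j}$ in $\prod_{s}(u-\rho^{2}v_{s})$ is a real form of degree $2j$ in $(x,z)$. Let $R\geq1$ and substitute $u=\lambda^{2}/(2R)+x\lambda-z^{2}$. It follows that
$$
\mathcal F_{y}(\lambda,x,z)=\prod_{s=1}^{d}\big(\lambda^{2}+2Rx\lambda-2Rq_{s}\big),\qquad q_{s}:=z^{2}+\rho^{2}v_{s},
$$
is a real form of degree $2d$ with $\mathcal F_{y}(1,0,0)=1$. Its roots
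$$
\lambda=-Rx\pm\sqrt{R^{2}x^{2}+2Rq_{s}}
$$
are real, because $2q_{s}\geq z^{2}-x^{2}$. By the Helton--Vinnikov theorem, they are the eigenvalues of $xA_{y}+zB_{y}$ for some real symmetric matrices $A_{y},B_{y}$ of order $2d$. Taking $(x,z)=(1,0)$ and $(0,1)$ gives $\|A_{y}\|,\|B_{y}\|\leq3R$.

Now put $x=1$ and $z=t=\tan(\varphi/2)$. The sum of the two largest eigenvalues of $A_{y}+tB_{y}$ is
$$
f(y,t)=\sum_{s=1}^{2}\Big(\sqrt{R^{2}+2Rq_{s}}-R\Big).
$$
This function is continuous, however the matrices were chosen for each $y$. The $s$-th summand is at most $q_{s}$, so
$$
f(y,t)-2t^{2}\leq(1+t^{2})(v_{1}+v_{2}).
$$
Therefore $f-2t^{2}$ satisfies \eqref{a1} on all of $(-\pi,\pi)$. As $R\to\infty$, the difference of the two sides tends to zero, uniformly for $y\in Q$ and bounded $t$. Fix $R$ so large that \eqref{a2} holds as well. Then choose a closed interval $J\subset(-\pi,\pi)$ containing all the $J_{s}$ and all $\varphi$ with $|t|\leq3R$. The function $f-2t^{2}$ is adjustable on $J$.

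\smallskip
\emph{Step 5: passing to the circle.} For $\varepsilon>0$ put $S_{y}=(\varepsilon^{2}A_{y}+i\varepsilon B_{y})/4$. For $\theta=\arctan(\varepsilon t)$ and projectors $P$ of rank two, Ky Fan's principle gives
\begin{equation}\label{circ}
\max_{P}\re\{e^{-i\theta}(1+\tr(S_{y}P))\}=\Big(1+\frac{\varepsilon^{2}}{4}f(y,t)\Big)\cos\theta
=1+\frac{\varepsilon^{2}\cos\theta}{4}\,\Phi_{\varepsilon}(y,\varphi),
\end{equation}
where
$$
\Phi_{\varepsilon}(y,\varphi)=f(y,t)-\frac{4t^{2}}{1+\sqrt{1+\varepsilon^{2}t^{2}}}.
$$
For all sufficiently small $\varepsilon$, the function $\Phi_{\varepsilon}$ is adjustable on $J$ and $3R\varepsilon^{2}\leq1$. Choose $y$ by $(\ast)$.

Every number $w=\tr(S_{y}P)$ satisfies $|\re w|\leq1/2$ and $|\im w|\leq3R\varepsilon/2$. So $\arg(1+w)=\arctan(\varepsilon t)$ with $|t|\leq3R$, and \eqref{circ} at this angle gives $|1+w|\leq1$. On the other hand, at each zero of $\Phi_{\varepsilon}(y,\cdot)$ in $J$, formula \eqref{circ} gives a projector with $\re\{e^{-i\theta}(1+w)\}=1$, and then $1+w=e^{i\theta}$. Thus the set \eqref{set} has at least $K$ points of largest modulus. Finally, $\|S_{y}\|\leq3R(\varepsilon+\varepsilon^{2})/4$, which is arbitrarily small.
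\end{proof}

\begin{lemma}\label{L7}
If $(N,m,K)$ is attainable, then so are $(N,N-m,K)$, $(N+1,m,K)$ and $(N+1,m+1,K)$. Moreover, for $n=N+1$ there are admissible data with $|\Theta|\geq K$, $T_{\zeta}=I$ and
\begin{equation}\label{heat}
W_{sj}=e^{-\|\mathbf x^{(1)}_{s}-\mathbf x^{(1)}_{j}\|^{2}}+i\,e^{-\|\mathbf x^{(2)}_{s}-\mathbf x^{(2)}_{j}\|^{2}},\qquad\mathbf x^{(1)}_{j},\mathbf x^{(2)}_{j}\in\mathbb R^{N}.
\end{equation}
\end{lemma}
\begin{proof}
The matrix $S'=(N-m)^{-1}(\tr S)I-S$ satisfies $\tr(S'(I-P))=\tr(SP)$. This gives the first triple.

For the second, take $S\oplus(-2\|S\|)$. The points of largest modulus in \eqref{set} correspond to the global maximum points of its support function. For small $S$ these lie in $|\theta|\leq\pi/3$, for both matrices. At such angles the new eigenvalue $-2\|S\|\cos\theta$ does not exceed any eigenvalue of $\mathfrak{Re}(e^{-i\theta}S)$, so the two support functions agree. The third triple follows by applying the first operation, then the second, then the first again.

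Now let the columns of a real matrix $U$ be an orthonormal basis of $\mathbf 1^{\perp}$, and put
$$
L=\frac{(1+i)n}{2}\,U(I+mS)U^{T},\qquad W_{sj}=-L_{sj}\ \ (s\neq j),\qquad W_{jj}=1+i.
$$
Since $L$ is symmetric and $L\mathbf 1=0$, we have $L=D-W$. Since $UU^{T}=I-\mathbf 1\mathbf 1^{T}/n$, the off-diagonal weights tend to $(1+i)/2$ as $S\to0$. So for small $S$ their real and imaginary parts are positive. Also $\re D_{jj}>1$, which allows us to choose $\zeta$ with $T_{\zeta}=I$. Then
$$
\psi(P)=\frac{(1+i)nm}{2}\,(1+\tr(SP)),
$$
and $|\Theta|\geq K$.

Finally, put $\gamma_{sj}=-\log\re W_{sj}$. The $N\times N$ matrix with entries $(\gamma_{sn}+\gamma_{jn}-\gamma_{sj})/2$ is close to $(I+\mathbf 1\mathbf 1^{T})(\log2)/2$, so it is positive definite. It is therefore the Gram matrix of some vectors $\mathbf x^{(1)}_{1},\dots,\mathbf x^{(1)}_{N}\in\mathbb R^{N}$. Together with $\mathbf x^{(1)}_{n}=0$, they have squared distances $\gamma_{sj}$. The same argument applies to $\im W$.
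\end{proof}

\begin{theorem}\label{T2}
Let $n\geq3$, $1\leq m\leq n-2$ and $\mu=\min\{m,\,n-1-m\}$.

{\rm(i)} For all admissible data, every local minimum point solves {\rm PI}. The solutions are the projectors $P\in\mathfrak E_{-}(\theta_{1})$ with $\arg\psi(P)=\theta_{1}$, where $\theta_{1}$ is the unique global maximum point of $h_{-}$.

{\rm(ii)} For all admissible data, the components of the solution set of {\rm PII} are the Grassmannians $\mathfrak E_{+}(\theta)$, $\theta\in\Theta$. The solution is unique if and only if $\Theta$ is a single point $\theta_{2}$ and $\lambda_{m}(\theta_{2})>\lambda_{m+1}(\theta_{2})$. On the set of all local maximum points, $\psi$ takes fewer than $n^{4}$ values.

{\rm(iii)} For almost all admissible data, both problems have a unique solution.

{\rm(iv)} The largest number of components of the solution set of {\rm PII} satisfies
$$
2\leq n-\mu\leq\nu(n,m)\leq\min\left\{\binom{n-1}{m},\ n^{4}-1\right\},
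$$
and for $\mu\geq2$ also
$$
\nu(n,m)\geq\left\lfloor\frac{(n-\mu)^{2}}{16}\right\rfloor\geq\left\lfloor\frac{n^{2}}{64}\right\rfloor .
$$
In particular, $\nu(n,m)=n-1$ for $\mu=1$, and $\nu(n,m)$ has exact order $n^{2}$ for $\mu=2$.

{\rm(v)} The examples giving these lower bounds can be taken with $T_{\zeta}=I$ and heat kernel weights \eqref{heat}. All data sufficiently close to such an example have at least as many local maximum points, with distinct values of $\arg\psi$, as the example has components.
\end{theorem}
\begin{proof}
Lemmas \ref{L2} and \ref{L3} give (i), (iii), the first two assertions of (ii), and the binomial bound in (iv).

On $(0,\pi/2)$ we have $h_{+}>0$, whereas $h_{+}(\pi)<0$. By Lemma \ref{L5}, $h_{+}$ is constant on no subinterval of $(0,\pi/2)$. By Lemma \ref{L4}, it is differentiable there with a nonzero derivative, except on a set $\Sigma$ of fewer than $n^{4}$ points. Let $P$ be a local maximum point and $\theta_{0}=\arg\psi(P)$. By \eqref{fan} and Lemma \ref{L1},
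$$
h_{+}(\theta)\geq|\psi(P)|\cos(\theta-\theta_{0}),
$$
with equality at $\theta_{0}$. So $h_{+}'(\theta_{0})$ is zero if it exists, and hence $\theta_{0}\in\Sigma$. Since $\psi(P)=e^{i\theta_{0}}h_{+}(\theta_{0})$, this proves the rest of (ii) and the bound $\nu(n,m)<n^{4}$.

For every $N_{0}\geq2$ the triple $(N_{0},1,N_{0})$ is attainable: take $S=\operatorname{diag}\{e^{i\alpha_{j}}-1\}$ with distinct small real $\alpha_{j}$. Choose $N_{0}=N-\mu+1$. By Lemma \ref{L7}, the triple $(N,\mu,n-\mu)$ is attainable, hence so is $(N,m,n-\mu)$. Note that $n-\mu\geq(n+1)/2\geq2$.

Let $\mu\geq2$ and $d=\lfloor(N-\mu+2)/2\rfloor$, so that $d\geq(n-\mu)/2$. If $d\leq2$, the quadratic bound is at most one and follows from the previous paragraph. If $d\geq3$, Lemma \ref{L6} with $k=\lceil d/2\rceil$ and $\ell=\lfloor d/2\rfloor$ shows that $(2d,2,\lfloor d^{2}/4\rfloor)$ is attainable. Since $2d+\mu-2\leq N$, Lemma \ref{L7} shows that $(N,m,\lfloor d^{2}/4\rfloor)$ is attainable. The last assertion of Lemma \ref{L7} now gives the lower bounds in (iv) and the first assertion of (v).

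In each example $\Theta$ is finite, so its points are strict local maxima of $h_{+}$. The function $h_{+}$ depends continuously on the data in the uniform norm. For nearby data it therefore has a local maximum point $\theta_{0}\in(0,\pi/2)$ near each point of $\Theta$. Take $P\in\mathfrak E_{+}(\theta_{0})$. By \eqref{fan}, the function $\theta\mapsto\re\{e^{-i\theta}\psi(P)\}$ also has a local maximum at $\theta_{0}$, so $\arg\psi(P)=\theta_{0}$. For $\tilde P$ near $P$ we get
$$
|\psi(\tilde P)|\leq h_{+}(\arg\psi(\tilde P))\leq h_{+}(\theta_{0})=|\psi(P)|.
$$
Thus $P$ is a local maximum point, which proves (v).
\end{proof}

\section{Conclusions}

The two extremal problems behave differently. The minimum problem has a single optimal phase, and all its local minima are global. The maximum problem can have quadratically many separate solutions already for embeddings into a plane, although the number of its solution families is polynomially bounded in every dimension. After rescaling, the same examples show that the threshold in Theorem \ref{T1} cannot be reduced below the order $N^{2}$.

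An indicator of heterogeneity that compares the minimum and maximum points, as in \cite{K26}, is well defined for almost all data once it is expressed through projectors. Computing it requires a global search over $\theta$, since for $2\leq m\leq n-3$ quadratically many local maxima occur on an open set of data.

We have found $\nu(n,m)$ exactly for $\mu=1$ and up to a constant factor for $\mu=2$. For $\mu\geq3$ we have not determined its order of growth, which lies between $n^{2}$ and $n^{\min\{\mu,4\}}$.

\begin{thebibliography}{99}

\bibitem{BN} M. Belkin, P. Niyogi, Laplacian eigenmaps for dimensionality reduction and data representation, \emph{Neural Comput.} 15 (2003), 1373--1396.

\bibitem{BKLNZ} G. Binyamini, A. Kiro, A. Logunov, D. Novikov, D. Zakharov, Estimating the number of real zeros of linear combinations of radicals of polynomials, arXiv:2609.02871.

\bibitem{Ch} W.-S. Cheung, On the boundary of weighted numerical ranges, arXiv:1403.3479.

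\bibitem{CL} W.-S. Cheung, C.-K. Li, Elementary proofs for some results on the circular symmetry of the numerical range, \emph{Linear Multilinear Algebra} 61 (2013), 596--602.

\bibitem{DLS} G. Dong, C. Liu, Y. Sun, A polynomial bound for the zeros of Abelian integrals, arXiv:2612.22725.

\bibitem{Fan} K. Fan, On a theorem of Weyl concerning eigenvalues of linear transformations I, \emph{Proc. Natl. Acad. Sci. USA} 35 (1949), 652--655.

\bibitem{GM} L. Gavrilov, H. Movasati, The infinitesimal 16th Hilbert problem in dimension zero, arXiv:math/0507061.

\bibitem{HV} J. W. Helton, V. Vinnikov, Linear matrix inequality representation of sets, \emph{Comm. Pure Appl. Math.} 60 (2007), 654--674.

\bibitem{HJ} R. A. Horn, C. R. Johnson, \emph{Topics in Matrix Analysis}, Cambridge University Press, 1991.

\bibitem{Kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, Springer, 1980.

\bibitem{KPT} P. Koiran, N. Portier, S. Tavenas, A Wronskian approach to the real $\tau$-conjecture, arXiv:1205.1015.

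\bibitem{K25} M. V. Kukushkin, M. S. Arbatskiy, D. E. Balandin, A. V. Churov, Natural methods of unsupervised topological alignment, arXiv:2510.26631.

\bibitem{K26} M. V. Kukushkin, M. S. Arbatskiy, D. E. Balandin, A. V. Churov, Diagonal multi-omics integration of heterogeneous datasets, arXiv:2608.16968.

\bibitem{Kul} W. Kulpa, The Poincar\'e--Miranda theorem, \emph{Amer. Math. Monthly} 104 (1997), 545--550.

\bibitem{LPR} A. S. Lewis, P. A. Parrilo, M. V. Ramana, The Lax conjecture is true, \emph{Proc. Amer. Math. Soc.} 133 (2005), 2495--2499.

\bibitem{Lins} B. Lins, Numerical ranges encircled by analytic curves, arXiv:2003.05347.

\bibitem{NW} J. von Neumann, E. Wigner, \"Uber das Verhalten von Eigenwerten bei adiabatischen Prozessen, \emph{Phys. Z.} 30 (1929), 467--470.

\bibitem{VP} M. Voorhoeve, A. J. van der Poorten, Wronskian determinants and the zeros of certain functions, \emph{Indag. Math.} 37 (1975), 417--424.

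\bibitem{West} R. Westwick, A theorem on numerical range, \emph{Linear Multilinear Algebra} 2 (1975), 311--315.

\end{thebibliography}
\end{document}
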